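# MEASURE NOW, CONTAMINATE LATER: THE PRICE OF ONE MEASUREMENT FOR EVERY HUBER LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classical observation can be compressed into logarithmically many symbols that serve every Huber contamination bound with constant sample overhead. We ask whether this remains possible when the observation is a quantum state and the encoder is a measurement. It does not, however many outcomes are allowed, even though a single-copy measurement tailored to each level has constant overhead. For pairs with clean squared Bures distance at least $J\le1$, the optimal worst-case overhead is $\Theta(\log(2/J))$. In dimension $d$ it is $\Theta(d)$. A random choice among binary Neyman–Pearson measurements attains the logarithmic order, and even adaptive protocols lose this factor in the error exponent. Measuring $b\le1/J$ copies jointly helps very slowly: the optimal overhead has order $\log(2/(bJ))$, up to an additive $\log^*b$. For classical laws, our construction gives every pair a periodic schedule of $K$-output encoders with overhead $O(1+\log(2/J)/K)$ at all levels, the worst-case order already required without contamination.

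## 1 Introduction

Suppose a laboratory receives copies of one of two known quantum states, possibly contaminated, and must measure them on arrival. A bound on the contamination is supplied afterwards. The analyst can then process the recorded outcomes in any way, but the copies are gone. How many more copies are needed than if they had been stored until the bound was known?

Anonymous (2026) posed the classical version of this problem. There, one encoder with logarithmically many outputs serves all feasible levels at constant overhead, and reuse is costly only when outputs are scarce. With unlimited outputs the classical question disappears, because the encoder can be the identity. For noncommuting states no measurement plays the role of the identity.

The two ends of the feasible range cause no trouble. Clean testing calls for the Fuchs–Caves measurement, which preserves fidelity. Feasibility near overlap is secured by the Helstrom measurement, which preserves trace distance. A coin flip provides both. The difficulty lies in between. Classically, the intermediate scores are clippings of one likelihood ratio (Huber, 1965), so they can all be read from the same record. We show that their quantum counterparts can behave like anticommuting observables. A single pair of states then contains on the order of $\log(1/J)$ testing problems that compete for the same copies.

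We determine the resulting cost. Theorem 1 gives a measurement whose overhead does not depend on the distance to the overlap boundary. Theorem 4 shows that its dependence on clean information is optimal, as is that of a second construction on dimension. Proposition 5 extends the obstruction to adaptive protocols. Theorem 6 shows that removing it takes joint measurements on about $1/J$ copies, as many as the entire clean test consumes.

## 2 Problem formulation and related work

Let $\rho\ne\sigma$ be density matrices on a finite-dimensional space. Put
$$\Delta=\rho-\sigma,\qquad \Sigma=\rho+\sigma,\qquad V=\tfrac12\|\Delta\|_1,\qquad d=\operatorname{rank}\Sigma .$$
The Huber class of $\rho$ is $\mathcal H_\varepsilon(\rho)=\{(1-\varepsilon)\rho+\varepsilon\omega:\omega\text{ a state}\}$. Under each hypothesis we receive identical copies of one member of its class. Members of either class are called *admissible*. Write $k=\varepsilon/(1-\varepsilon)$. The classes meet exactly when $\Delta$ is $k$ times a difference of states, that is, when $k\ge V$. A level is *feasible* if $k<V$, which implies $\varepsilon<1/2$.

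We use the squared Bures distance $h^2(\rho,\sigma)=2-2\|\sqrt\rho\sqrt\sigma\|_1$ and define
$$\mathcal I_\varepsilon=\min_{\rho'\in\mathcal H_\varepsilon(\rho),\ \sigma'\in\mathcal H_\varepsilon(\sigma)}h^2(\rho',\sigma'),\qquad J=\mathcal I_0,\qquad L=\log_2(4/J)\ge1 .$$
For commuting states, $\mathcal I_\varepsilon$ is the classical robust Hellinger information. Let $n_\varepsilon$ be the least number of copies for which some test has both worst-case errors at most $1/4$. This test knows $\varepsilon$ and may measure all copies jointly. Appendix A shows that
$$\frac1{4\mathcal I_\varepsilon}\le n_\varepsilon\le\frac{100}{\mathcal I_\varepsilon},\tag{1}$$
and that a single-copy measurement depending on $\varepsilon$ achieves the upper bound.

An encoder is a POVM $M$ applied independently to successive blocks of copies. It may depend on $\rho,\sigma$ but not on $\varepsilon$, and its outcome set is unrestricted. Let $n^M_\varepsilon$ be the number of copies needed by the best decoder that knows $\varepsilon$. Define
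$$R_M=\sup_{\varepsilon\text{ feasible}}\frac{n_\varepsilon^M}{n_\varepsilon},\qquad \mathcal R^{(b)}(\rho,\sigma)=\inf\{R_M: M\text{ acts on at most }b\text{ copies}\}\ge1 .$$
Commuting pairs have $\mathcal R^{(1)}=1$.

An *effect* is an operator $0\preceq S\preceq I$. We write $\|X\|$ and $\|X\|_2$ for the operator and Hilbert–Schmidt norms, and $\|X\|_A=\|XA^{1/2}\|_2$ for $A\succeq0$. The constants $c,C>0$ and all implied constants are universal.

**Classical quantization.** Bhatt et al. (2019), Pensia et al. (2023) and Kazemi et al. (2025) establish the worst-case order $1+L/K$ for clean quantization with $K$ outputs. Pensia et al. also treat a contamination radius supplied in advance. The level cannot simply be rounded, since sample complexity is unstable in it (Vallinayagam et al., 2026). Our formulation comes from Anonymous (2026), as does the idea of a lower bound that assigns one geometric scale to each level. That paper's lower bound counts outputs and becomes trivial when they are unlimited.

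**Quantum testing with supplied hypotheses.** Fidelity governs the sample complexity of simple testing (Cheng et al., 2025). Brandão et al. (2020) use minimax arguments for measured divergences between convex sets, and Simpson et al. (2026) bound sample complexity for given uncertainty sets. We do not regard (1) as new. Aliakbarpour et al. (2025) study corrupted measurement outcomes, and Fujiki & Tanaka (2026) optimize worst-case success under an unknown unitary perturbation. We know of no earlier comparison of one measurement with the optimum at every contamination level.

**Incompatible observables.** Our lower bound uses the trace argument of Gill & Massar (2000) and the familiar uncertainty relation for anticommuting observables (Wehner & Winter, 2008; see also Chen et al., 2024). In those works the many parameters or observables are part of the task. Here the task is one binary decision, and the incompatibility has to be produced by varying $\varepsilon$ alone. Our block measurement uses pointers in the manner of Arthurs & Kelly (1965). Sinha (2024) uses successive weak collective measurements for shadow tomography.

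## 3 One measurement at every contamination bound

**Theorem 1 (Reusable measurement).** *Every pair has a single-copy POVM $M$ with at most $2\lceil L\rceil+21$ outcomes and $R_M\le CL$. At every feasible level and for every $n$, its outcomes on $n$ copies admit a test with both errors at most $\exp(-cn\mathcal I_\varepsilon/L)$. Every pair also has a single-copy POVM with $R_M\le Cd$.*

**Measurement construction.** Put $N_J=\lceil L\rceil+10$ and $w_j=2^{3-j}$ for $1\le j\le N_J$. Then $w_1=4$ and $J/1024<w_{N_J}\le J/512$. For each sign $s\in\{\pm1\}$, choose a Neyman–Pearson effect
$$E_{s,j}\in\arg\max\{s\operatorname{tr}\Delta E:\ 0\preceq E\preceq I,\ \operatorname{tr}\Sigma E\le w_j\}.\tag{2}$$
The POVM consists of the operators $E_{s,j}/(2N_J)$ and one remaining outcome. In other words, it performs one of these binary tests at random.

We have no explicit least-favorable pair to work with. The following lemma replaces the clipping equations.

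**Lemma 2 (Witness).** *For every feasible level there are a sign $s$ and an effect $S$ such that*
$$g=s\operatorname{tr}\Delta S-k\qquad\text{and}\qquad v=\operatorname{tr}\Sigma S^2+k$$
*satisfy $g>0$, $\ g^2\ge v\mathcal I_\varepsilon/2$ and $J/512\le v\le3$.*

The margin $g$ can be arbitrarily small compared with $k$, so approximating $S$ is not enough. We instead write $S$ as an integral of its spectral projectors and replace each projector by an effect from (2) of comparable size. This can only increase the margin, even if the replacements do not commute. The lower bound on $v$ is the reason the list can stop at size $J/512$. Appendix B gives the proof.

For classical laws the effects (2) of one sign are nested, so several can be evaluated on one observation.

**Corollary 3 (Classical schedules).** *For every distinct finite pair of laws and every $K\ge2$, a periodic schedule of $K$-output channels, fixed before $\varepsilon$ is known, has overhead $O(1+L/K)$ at all feasible levels.*

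Anonymous (2026) obtains the case $K=2$ on one geometric family. The order in Corollary 3 is optimal in the worst case, because it is already needed at $\varepsilon=0$, even with sequential interaction (Kazemi et al., 2025, Theorem 5).

## 4 The cost of reuse with unlimited outcomes

**Theorem 4 (Optimal overhead).** *For $0<J_0\le1$ and integers $d_0\ge2$,*
$$\sup_{(\rho,\sigma):\,J\ge J_0}\mathcal R^{(1)}(\rho,\sigma)\asymp\log\frac2{J_0},\qquad\sup_{(\rho,\sigma):\,d\le d_0}\mathcal R^{(1)}(\rho,\sigma)\asymp d_0 .$$

In the hard pair, $\rho$ has a heavy block and a light block, each with a geometric spectrum. The state $\sigma$ nearly empties the light block and carries small coherences $W_1,\dots,W_N$ between the two. The coherence $W_i$ joins eigenvalues whose ratio is proportional to $4^i$.

At level $\varepsilon_j$ the adversary can refill the light block and cancel every $W_i$ with $i>j$, but cannot also cancel $W_j$. Most of the remaining information lies in $W_j$. The spectra determine which eigenspaces $W_j$ joins, but leave its action inside them free. We choose these actions to anticommute. For any measurement, the fractions of information retained at the $N$ levels then sum to $O(1)$, while $\log(1/J)=O(N)$. Appendix C gives the construction.

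**Schedules and feedback.** With the error target fixed at $1/4$, access to the index of each copy evades the problem for a simple reason. On the $i$th batch of $2^i$ copies, measure the witness of the largest level with $\mathcal I_\varepsilon\ge100\cdot2^{-i}$. The classes are nested, so its test is valid at all lower levels. This device gives up the smaller error probabilities available at those lower levels, and no protocol recovers them.

**Proposition 5 (Adaptive protocols).** *For every $N\ge1$ there is a pair with $J\ge2^{-90N}$ and the following property. Let a protocol measure $n$ copies one at a time, choosing each POVM from $n$, its random coins and all earlier outcomes. Then at some feasible level every decoder has worst-case error at least $\frac14\exp(-Cn\mathcal I_\varepsilon/N)$.*

A measurement chosen for the level has error at most $\exp(-n\mathcal I_\varepsilon/68)$ (Appendix A). Hence the exponent in Theorem 1 has the optimal worst-case order among all adaptive single-copy protocols.

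## 5 Measuring several copies together

Let $\log^*$ denote the iterated logarithm.

**Theorem 6 (Block size–overhead trade-off).** *For $0<J_0\le1$ and integers $1\le b\le1/J_0$,*
$$c\log\frac2{bJ_0}\le\sup_{(\rho,\sigma):\,J\ge J_0}\mathcal R^{(b)}(\rho,\sigma)\le C\Big(\log\frac2{bJ_0}+\log^*b\Big).$$
*Moreover, every pair has a POVM on $O(L^4/J)$ copies with $n_\varepsilon^M\le C(n_\varepsilon+L^4/J)$ at all feasible levels.*

Thus blocks of $J^{-0.99}$ copies improve the worst case by only a constant factor. Blocks slightly larger than $1/J$ give constant overhead at every level that needs at least one block.

For the lower bound we dilute the hard pair until a block typically contains at most a few informative copies. For the upper bound we use a list of effects that contains a witness for every level, and estimate many of them on the same block.

**Lemma 7 (Joint estimation).** *Let $S_1,\dots,S_q$ be effects with $\operatorname{tr}\Sigma S_e^2\le v_e$, where $v_{e+1}=v_e/2$, $v_q\ge J/1024$ and $bv_q\ge q^4$. There is a POVM on $2b$ copies with statistics $Y_1,\dots,Y_q$ such that $\mathbb E_\omega Y_e=\operatorname{tr}\omega S_e$ for every state $\omega$. If $\omega$ is admissible at a level with $k\le v_e$, then $\operatorname{Var}_\omega Y_e\le Cv_e/b$.*

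The measurement proceeds from common effects to rare ones. Contamination can make a rare effect common, and measuring it precisely would then disturb the block. In this order, the disturbance occurs only after the relevant estimate has been recorded (Appendix D).

## 6 Scope and limitations

The bounds in Theorem 6 differ by $\log^*b$. They match in order whenever $\log(2/(bJ_0))\ge\log^*b$, and we have not closed the remaining gap. The two orders in Theorem 4 are attained by different families, so we do not determine the joint dependence on $d$ and $J$. Our constants are not optimized, and the lower bounds exceed one only for very small $J$. Throughout, the nominal states are known, the contamination bound is common to both hypotheses, and contamination precedes measurement. All results are proved in Appendices A–D and none relies on computation.

## A Witnesses and the testing–information relation

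We use the following standard facts (Fuchs & Caves, 1995; Watrous, 2018, Chapter 3). The quantity $h^2(\rho,\sigma)$ is the maximum of $\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$ over the outcome laws $p,q$ of a measurement, and a projective measurement attains it. Also, $h$ is a metric that dominates trace distance, and $h^2$ is subadditive on tensor products.

Errors at most $1/4$ require trace distance at least $1/2$. This gives the lower bound in (1).

For Hermitian $X$, apply Cauchy–Schwarz to its spectral measurement to get the first inequality below. The second holds for admissible $\omega$ and $A\succeq0$ by the definition of the classes:
$$|\operatorname{tr}\Delta X|\le\sqrt{2J}\,\|X\|_\Sigma,\qquad\operatorname{tr}\omega A\le\operatorname{tr}\Sigma A+k\|A\|.\tag{3}$$

**Proof of Lemma 2.** For Hermitian $X$ with $\|X\|\le1$, let
$$F(X;\rho',\sigma')=2\operatorname{tr}(\rho'-\sigma')X-\operatorname{tr}(\rho'+\sigma')X^2 .$$
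Given $\rho',\sigma'$, take an optimal projective measurement and assign the eigenvalue $(p_y-q_y)/(p_y+q_y)$ to outcome $y$, with $0/0=0$. Then $F=\sum_y(p_y-q_y)^2/(p_y+q_y)\ge h^2(\rho',\sigma')$.

The function $F$ is concave in $X$ and affine in $(\rho',\sigma')$, and both range over compact convex sets. By the minimax theorem, one $X$ satisfies $F\ge\mathcal I_\varepsilon>0$ on all of $\mathcal H_\varepsilon(\rho)\times\mathcal H_\varepsilon(\sigma)$.

If $X$ is definite, shifting it by a multiple of $I$ until an eigenvalue reaches zero does not decrease $F$. We may therefore assume that its extreme eigenvalues are $-x_-\le0\le x_+$. Write $X=x_+S_+-x_-S_-$ with effects $S_\pm$ of orthogonal support. Contaminate $\rho$ with a bottom eigenvector and $\sigma$ with a top eigenvector. With $g_s,v_s$ defined from $S_s$ as in the lemma,
$$\mathcal I_\varepsilon\le(1-\varepsilon)\sum_{s=\pm1}(2x_sg_s-x_s^2v_s).$$
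For one sign, $2xg-x^2v\ge\mathcal I_\varepsilon/2$. Since $x\le1$, we get $g\ge\mathcal I_\varepsilon/4$. Also $g^2\ge v(2xg-x^2v)\ge v\mathcal I_\varepsilon/2$.

Clearly $k\le v\le3$, so it remains to bound $v$ below when $k\le J/16$. Every admissible state is within squared distance $2-2\sqrt{1-\varepsilon}\le k$ of its nominal state. Thus $\sqrt{\mathcal I_\varepsilon}\ge\sqrt J-2\sqrt k\ge\sqrt J/2$, and $g\ge J/16$. By (3), $g^2\le2Jv$, so $v\ge J/512$. ∎

**Lemma 8 (From estimates to tests).** *Fix a feasible level with witness $(s,S,g,v)$. Let $X$ be an effect with $s\operatorname{tr}\Delta X\ge s\operatorname{tr}\Delta S$. Suppose each independent round supplies, with a probability $\pi$ that does not depend on the state, an unbiased estimate of $\operatorname{tr}\omega X$ whose variance is at most $\alpha v$ for all admissible $\omega$. Then $r$ rounds admit a test with both errors at most*
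$$\exp\Big(-\frac{\pi r\,\mathcal I_\varepsilon}{64\alpha+2\mathcal I_\varepsilon}\Big).$$

*Proof.* The means under the two classes are separated by at least $(1-\varepsilon)g\ge\gamma:=\sqrt{v\mathcal I_\varepsilon/8}$. After a shift and a sign change, the estimate $Y$ has mean at least $\gamma/2$ under the first class and at most $-\gamma/2$ under the second.

Catoni's (2012) function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ is odd and increasing, and satisfies $e^{\psi(x)}\le1+x+x^2/2$. Under the second class, shift $Y$ upward until its mean is $-\gamma/2$. For the minimizing $t>0$,
$$\mathbb Ee^{\psi(tY)}\le1-\frac{t\gamma}2+\frac{t^2}2\Big(\alpha v+\frac{\gamma^2}4\Big)=1-\frac{\mathcal I_\varepsilon}{64\alpha+2\mathcal I_\varepsilon}.$$
The same bound holds for $e^{-\psi(tY)}$ under the first class. Decide by the sign of $\sum\psi(tY)$ over the rounds that supply an estimate, and apply Markov's inequality. ∎

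Measuring the observable $S$ itself gives $\alpha=1$ by (3). Since $\mathcal I_\varepsilon\le2$, the errors are at most $\exp(-n\mathcal I_\varepsilon/68)$. This proves the upper bound in (1).

## B Proof of the reusable measurement theorem

### B.1 Random Neyman–Pearson tests

Fix a level and its witness. For $0\le t\le1$, let $F_t$ be the spectral projector of $S$ on $(t,1]$ and put $a(t)=\operatorname{tr}\Sigma F_t$. Let $j(t)$ be the largest index with $w_j\ge\max\{a(t),v\}$. Because $w_{N_J}\le v\le3$ and $a(t)\le2$, this index exists and $w_{j(t)}\le2(a(t)+v)$.

The set $\{t:j(t)=j\}$ is an interval. Call its length $\ell_j$, and define the effect $X=\sum_j\ell_jE_{s,j}$. The projector $F_t$ is feasible in (2) at index $j(t)$, and $\int_0^1F_t\,dt=S$. Hence $s\operatorname{tr}\Delta X\ge s\operatorname{tr}\Delta S$.

The integral of $2t$ over a subinterval of $[0,1]$ of length $\ell$ is at least $\ell^2$, and $\int_0^12tF_t\,dt=S^2$. Therefore
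$$\sum_j\ell_j^2w_j\le\int_0^12t\,w_{j(t)}\,dt\le2(\operatorname{tr}\Sigma S^2+v)\le4v.\tag{4}$$

Set $Y=2N_J\ell_j$ on outcome $(s,j)$, and $Y=0$ on the remaining outcomes. Its mean is $\operatorname{tr}\omega X$. By (3) and (4),
$$\mathbb E_\omega Y^2\le2N_J\sum_j\ell_j^2(w_j+k)\le10N_Jv .$$
Lemma 8 with $\alpha=10N_J$ gives the error bound, and (1) gives $R_M\le CL$.

### B.2 The dimension bound

Let $e_1,\dots,e_d$ be an eigenbasis of $\Sigma$ on its support, with support projector $P$. Use the POVM consisting of $I-P$ and
$$\frac{d+1}{2d}|e_a\rangle\langle e_a|,\qquad\frac1{8d}|e_a+\zeta e_l\rangle\langle e_a+\zeta e_l|\quad(a<l,\ \zeta^4=1).$$
The effect $X=PSP$ has $\operatorname{tr}\Delta X=\operatorname{tr}\Delta S$ and $\operatorname{tr}\Sigma X^2\le\operatorname{tr}\Sigma S^2$. On the three kinds of outcome, let $Y$ be $0$, $\frac{2d}{d+1}X_{aa}$ and $4d\operatorname{Re}(\zeta X_{al})$, respectively.

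Outcome $(a,l,\zeta)$ has probability $(\omega_{aa}+\omega_{ll}+2\operatorname{Re}\zeta\omega_{al})/(8d)$. Use $\sum_\zeta\operatorname{Re}(\zeta x)\operatorname{Re}(\zeta y)=2\operatorname{Re}(x\bar y)$, and note that terms odd in $\zeta$ cancel. This gives $\mathbb E_\omega Y=\operatorname{tr}\omega X$ and
$$\mathbb E_\omega Y^2\le4d\sum_a\omega_{aa}(X^2)_{aa}\le4d(\operatorname{tr}\Sigma X^2+k)\le4dv,$$
where the middle step uses that $\Sigma$ is diagonal. Lemma 8 and (1) complete the proof of Theorem 1. ∎

### B.3 Classical schedules

For diagonal states, (2) is solved by filling the budget $w_j$ with the symbols $x$ having $s\Delta_x>0$, in decreasing order of $s\Delta_x/\Sigma_x$. These solutions decrease pointwise in $j$. With one private uniform variable $\xi$, the events $\{\xi\le E_{s,j}(x)\}$ are therefore nested, and a $K$-output channel can report any $K-1$ of them.

One cycle of $2\lceil N_J/(K-1)\rceil$ observations reports every event once. The sum of the sign-$s$ indicators with weights $\ell_j$ is unbiased for $\operatorname{tr}\omega X$, with $X$ as in Appendix B.1. Since $\min(w_i,w_j)=2^{-|i-j|/2}\sqrt{w_iw_j}$, its variance is at most
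$$\sum_{i,j}\ell_i\ell_j\big(\min(w_i,w_j)+k\big)\le6\sum_j\ell_j^2w_j+k\le25v .$$
By Lemma 8, $O(1/\mathcal I_\varepsilon)$ cycles suffice. This proves Corollary 3. ∎

## C Proof of the lower bounds

### C.1 Ladders

A *ladder of length $N$ and constant $\beta$* consists of:

- spaces $\mathsf H_0,\mathsf H_1$ of total dimension at most $8^N$;
- Hermitian operators $G_0,G_1$ on them with spectra in $[0,2N]$;
- maps $W_1,\dots,W_N:\mathsf H_0\to\mathsf H_1$ such that, for all $u\in\mathbb R^N$,
$$G_1W_i=W_i(G_0+iI),\qquad\|W_i\|_2=1,\qquad\Big\|\sum_iu_iW_i\Big\|^2\le\frac{\beta|u|^2}{\dim\mathsf H_1}.\tag{5}$$

Here $i$ is the integer index. The $W_i$ are Hilbert–Schmidt orthonormal, since they are eigenvectors of the self-adjoint map $W\mapsto G_1W-WG_0$ with distinct eigenvalues. Also $\beta\ge1$, because $\|W_1\|_2^2\le\dim\mathsf H_1\,\|W_1\|^2$.

**An anticommuting ladder with $\beta=4$.** Let $\gamma_1,\dots,\gamma_N$ be anticommuting Hermitian unitaries on $\mathbb C^D$, where $D=2^N$. Take $\mathsf H_0=\mathbb C^N\otimes\mathbb C^D$ and $\mathsf H_1=\mathbb C^{2N}\otimes\mathbb C^D$, with basis vectors $|a\rangle$ of the first factors indexed from zero. Let $G_0,G_1$ multiply $|a\rangle\otimes\mathbb C^D$ by $a$, and put
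$$W_i=(ND)^{-1/2}\sum_{a=0}^{N-1}|a+i\rangle\langle a|\otimes\gamma_i .$$
Then $\sqrt{ND}\sum_iu_iW_i$ is a restriction of $\sum_iu_iU^i\otimes\gamma_i$, where $U$ is the cyclic shift of $\mathbb C^{2N}$. Diagonalizing $U$ gives blocks $\sum_iu_iz^i\gamma_i$ with $|z|=1$. For real $y$ we have $\|\sum_iy_i\gamma_i\|=|y|$. Separating real and imaginary parts, each block has norm at most $\sqrt2|u|$. This proves (5) with $\beta=4$.

**A small ladder with $N=r^2$ and $\beta=r$.** Let $\mathsf H_0$ have basis $|0\rangle,\dots,|r-1\rangle$ with $G_0|a\rangle=a|a\rangle$. Let $\mathsf H_1$ have basis $|1\rangle,\dots,|r\rangle$ with $G_1|l\rangle=rl|l\rangle$. Put $W_{rl-a}=|l\rangle\langle a|$. Then (5) follows from $\|\cdot\|\le\|\cdot\|_2$.

**Proposition 9.** *For every ladder and every $b\ge1$, there is a pair on $\mathsf H_0\oplus\mathsf H_1\oplus\mathbb C$ with $J\ge2^{-90N}/b$ and $\mathcal R^{(b)}\ge cN/\beta$. For every adaptive protocol that measures $n$ copies in blocks of size at most $b$, keeping only classical information between blocks, there is a feasible level at which every decoder has worst-case error at least $\frac14\exp(-C\beta n\mathcal I_\varepsilon/N)$.*

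The first ladder with $b=1$ gives Proposition 5. With $N=\lfloor\frac1{90}\log_2\frac1{bJ_0}\rfloor$ it gives the logarithmic lower bounds in Theorems 4 and 6. The second ladder with $r=\lfloor(d_0-1)/2\rfloor$ gives the dimension lower bound. If $N=0$ or $r=0$, use $\mathcal R^{(b)}\ge1$. The upper bounds in Theorem 4 follow from Theorem 1. The rest of this appendix proves Proposition 9.

### C.2 The pair and its contaminants

Set
$$\lambda=\frac1{8b},\quad\eta=2^{-20N},\quad\tau=2^{-30N},\quad\kappa^2=2^{-41N},\quad\delta=\lambda\eta\tau,\quad t_j=4^j\tau,\quad I_j=\delta t_j .$$
Let $\mu_0=c_04^{G_0}$ and $\mu_1=c_0\tau4^{G_1}$, with $c_0$ chosen so that $\Gamma=\mu_0\oplus\mu_1$ has trace $\lambda$. Then $128^{-N}\lambda\le c_0\le\lambda$. By (5),
$$\mu_1^aW_i=t_i^aW_i\mu_0^a\qquad(a\in\mathbb R).\tag{6}$$
Put $Z_i=\sqrt\delta\,W_i\mu_0^{-1/2}$. Write $Z$, $Z_{\le j}$ and $Z_{>j}$ for the full and partial sums. From $\|Z_i\|^2\le128^N\eta\tau$, $\operatorname{tr}\mu_1\le128^N\lambda\tau$ and $I_j=4^j2^{-80N}/(8b)$, we obtain
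$$\sum_i\|Z_i\|\le\kappa,\qquad\operatorname{tr}\mu_1\le\frac\delta{t_N},\qquad N\delta\le\kappa^2\lambda,\qquad6\kappa^2\le t_1,\qquad\sum_{j=1}^N\frac{\kappa^4}{I_j}\le b.\tag{7}$$

Define
$$\tilde\sigma=\Gamma^{1/2}\begin{pmatrix}I&Z^*\\Z&ZZ^*\end{pmatrix}\Gamma^{1/2},\qquad\rho=\Gamma\oplus(1-\lambda),\qquad\sigma=\tilde\sigma\oplus(1-\operatorname{tr}\tilde\sigma).$$
These are states, since $\tilde\sigma\succeq0$ and $\operatorname{tr}\tilde\sigma\le\lambda$. We call $\mathsf H_0\oplus\mathsf H_1$ the *active space* and the last coordinate the *flag*. For $0\le j\le N$, let
$$K_j=\Gamma^{1/2}\begin{pmatrix}-Z_{>j}^*\\I\end{pmatrix}=\begin{pmatrix}-\sqrt\delta\sum_{i>j}W_i^*\\\mu_1^{1/2}\end{pmatrix},\qquad k_j=\|K_j\|_2^2=\operatorname{tr}\mu_1+(N-j)\delta .$$
Multiplying out gives the identity on which the construction rests:
$$\tilde\sigma+K_jK_j^*=\Gamma^{1/2}(I+H_j+R_j)\Gamma^{1/2},\tag{8}$$
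$$H_j=\begin{pmatrix}0&Z_{\le j}^*\\Z_{\le j}&0\end{pmatrix},\qquad R_j=\begin{pmatrix}Z_{>j}^*Z_{>j}&0\\0&ZZ^*\end{pmatrix}.$$
Here $\|H_j\|\le\kappa$ and $0\preceq R_j\preceq\kappa^2I$. For $1\le j\le N$, the states
$$\rho_j=\frac{\rho+0\oplus k_j}{1+k_j},\qquad\sigma_j=\frac{\sigma+K_jK_j^*\oplus0}{1+k_j}$$
belong to the respective Huber classes at level $\varepsilon_j=k_j/(1+k_j)$.

### C.3 A separately selected measurement at each level

Let $\Pi_j$ project onto the range of $K=K_{j-1}$. Since $K^*K\succeq\mu_1$, we have $\Pi_j=K(K^*K)^{-1}K^*\preceq K\mu_1^{-1}K^*$. By (6), orthonormality and (7),
$$\operatorname{tr}\rho\Pi_j\le\|\Gamma^{1/2}K\mu_1^{-1/2}\|_2^2=\sum_{i\ge j}\frac\delta{t_i}+\operatorname{tr}\mu_1\le\frac{3\delta}{t_j}.$$
Next, $\|(I-\Pi_j)K_0\|_2^2\le\|K_0-K_{j-1}\|_2^2=(j-1)\delta$. Hence $\operatorname{tr}\Pi_jK_0K_0^*\ge k_0-(j-1)\delta=k_j+\delta$. Identity (8) at index zero gives $\Gamma-\tilde\sigma\succeq K_0K_0^*-\kappa^2\Gamma$, so
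$$\operatorname{tr}\Delta\Pi_j\ge k_j+\delta-3\kappa^2\delta/t_j\ge k_j+\delta/2 .$$
Thus $k_j<V$, and the level is feasible. The last inequality also shows that $k_j$ and $\operatorname{tr}\sigma\Pi_j$ are at most $\operatorname{tr}\rho\Pi_j$.

For any two states in the respective classes, the probabilities $p,q$ of the outcome $\Pi_j$ therefore satisfy $p-q\ge\delta/4$ and $p+q\le12\delta/t_j$. Since $(\sqrt p-\sqrt q)^2\ge(p-q)^2/(2(p+q))$,
$$\mathcal I_{\varepsilon_j}\ge I_j/384.\tag{9}$$
In particular, $J\ge I_N/384=2^{-78N}/(3072\,b)\ge2^{-90N}/b$.

### C.4 One measurement cannot serve every level

Let $\bar\Gamma=\Gamma/\lambda$ and $D_j=\bar\Gamma^{1/2}H_j\bar\Gamma^{1/2}$. For a POVM $M$ on the active space, put
$$\chi_j(M)=\sum_y\frac{(\operatorname{tr}M_yD_j)^2}{\operatorname{tr}M_y\bar\Gamma}.$$
For a general outcome set, replace sums by integrals of densities with respect to the measure $\operatorname{tr}M(\cdot)$. We claim that
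$$\sum_{j=1}^N\frac{\chi_j(M)}{I_j}\le\frac{16\beta}\lambda=128\beta b.\tag{10}$$

Refining a POVM does not decrease $\chi_j$, so assume $M_y=|\phi_y\rangle\langle\phi_y|$. Fix one vector $\phi=(x,z)\in\mathsf H_0\oplus\mathsf H_1$. Set $\xi=\mu_0^{1/2}x$ and $u_i=\operatorname{Re}\langle z,W_i\xi\rangle$. By (6), $\mu_1^{1/2}Z_i\mu_0^{1/2}=\sqrt{I_i}\,W_i\mu_0^{1/2}$. Hence
$$\frac{\lambda\langle\phi,D_j\phi\rangle}{\sqrt{I_j}}=2\sum_{i\le j}2^{i-j}u_i,\qquad\lambda\langle\phi,\bar\Gamma\phi\rangle\ge|\xi|^2 .$$
By Young's convolution inequality, the squares of the first expression sum over $j$ to at most $16|u|^2$. Since $|u|^2=\operatorname{Re}\langle z,\sum_iu_iW_i\xi\rangle$, condition (5) gives $|u|^2\le\beta|z|^2|\xi|^2/\dim\mathsf H_1$.

The outcome therefore contributes at most $16\beta|z|^2/(\lambda\dim\mathsf H_1)$ to the left side of (10). Completeness of the POVM gives $\sum_y|z_y|^2=\dim\mathsf H_1$, which proves the claim.

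### C.5 Blocks and adaptivity

Take $\nu=\rho_N$ as a common reference state. We show that every POVM $M$ on $b'\le b$ copies satisfies
$$\sum_{j=1}^N\frac{\mathrm{KL}(M\nu^{\otimes b'}\|M\rho_j^{\otimes b'})+\mathrm{KL}(M\nu^{\otimes b'}\|M\sigma_j^{\otimes b'})}{I_j}\le C\beta b'.\tag{11}$$
It suffices to treat $b'=b$, since $\lfloor b/b'\rfloor$ repetitions of $M$ form a POVM on $b$ copies and KL is additive. We give the argument for $\sigma_j$. The one for $\rho_j$ is the same with $H_j=R_j=0$.

All the states are block diagonal with respect to the active space and the flag. We may thus refine $M$ so that it also reveals the set $A\subseteq[b]$ of active copies. Under $\nu$, the count $r=|A|$ is binomial with mean at most $1/8$, and the active copies are in state $\bar\Gamma^{\otimes r}$.

Let $\zeta=(1+k_N)/(1+k_j)$. By (7), $1-\kappa^2\lambda\le\zeta\le1$. Because $\operatorname{tr}\Gamma H_j=0$, the active masses of $\sigma_j$ and $\nu$ differ by at most $\kappa^2\lambda$. The ratio $\zeta'$ of their flag masses therefore satisfies $|\zeta'-1|\le2\kappa^2\lambda$. Since $b\lambda=1/8$, we get $|\zeta^r\zeta'^{\,b-r}-1|\le\kappa^2$.

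Let $\nu_A$ be the block of $\nu^{\otimes b}$ in sector $A$. By (8), the corresponding block of $\sigma_j^{\otimes b}$ is $\nu_A^{1/2}Q\,\nu_A^{1/2}$, where
$$Q=\zeta^r\zeta'^{\,b-r}(I+H_j+R_j)^{\otimes r}=I+\sum_{a\in A}H_j^{(a)}+E .$$
The superscript indicates the copy acted on. Every term of the tensor expansion other than $I$ and the $H_j^{(a)}$ has norm at most $\kappa^2$. Hence $\|E\|\le2\cdot3^r\kappa^2$. Also $Q\succeq2^{-r-1}I$.

Let $M^{A,a}$ be the POVM induced on copy $a$ when the other active copies are in state $\bar\Gamma$ and the rest are flagged. Write $p,q$ for the laws of the refined outcome under $\nu,\sigma_j$, and $\pi_A$ for the probability of $A$ under $\nu$. For each $a\in A$ we have $p(A,y)=\pi_A\operatorname{tr}M^{A,a}_y\bar\Gamma$. Moreover $q(A,y)\ge2^{-r-1}p(A,y)$ and
$$\Big|q(A,y)-p(A,y)-\pi_A\sum_{a\in A}\operatorname{tr}M_y^{A,a}D_j\Big|\le2\cdot3^r\kappa^2\,p(A,y).$$
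Using $\mathrm{KL}(p\|q)\le\sum(p-q)^2/q$ and Cauchy–Schwarz over $r+1$ terms,
$$\mathrm{KL}(p\|q)\le\mathbb E_A\,2^{r+1}(r+1)\Big[\sum_{a\in A}\chi_j(M^{A,a})+4\cdot9^r\kappa^4\Big].$$
The POVMs $M^{A,a}$ do not depend on $j$. Divide by $I_j$, sum over $j$, and apply (10) and (7). The result is at most $b\,\mathbb E[2^{r+1}(r+1)(128\beta r+4\cdot9^r)]$. Since $\mathbb Ex^r\le e^{x/8}$ for $x\ge1$, this proves (11).

Now consider an adaptive protocol on $n$ copies, with transcript law $P_\omega$ under $\omega$. Put $\mathcal D_j=\mathrm{KL}(P_\nu\|P_{\rho_j})+\mathrm{KL}(P_\nu\|P_{\sigma_j})$. In the chain rule, histories are drawn from $P_\nu$ for every $j$, so (11) gives $\sum_j\mathcal D_j/I_j\le C\beta n$. By (9), some $j$ satisfies
$$\mathcal D_j\le C\beta n\,\mathcal I_{\varepsilon_j}/N .$$
By Jensen's inequality under $P_\nu$, the Hellinger affinity of $P_{\rho_j}$ and $P_{\sigma_j}$ is at least $e^{-\mathcal D_j/2}$. Their total variation distance is thus at most $\sqrt{1-e^{-\mathcal D_j}}$, and one of the two errors is at least $e^{-\mathcal D_j}/4$.

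For a repeated POVM $M$, the index $j$ can be chosen independently of $n$. Errors at most $1/4$ require $\mathcal D_j\ge1/4$, so $n^M_{\varepsilon_j}\ge cN/(\beta\mathcal I_{\varepsilon_j})$. With (1), this gives $R_M\ge cN/\beta$. ∎

## D Joint measurements on blocks

In this appendix $\mathrm i=\sqrt{-1}$. Sections D.1–D.3 prove Lemma 7.

### D.1 Orthogonalization

Give $\mathbb R^q$ the Euclidean norm whose square is $\|\sum_ey_eS_e\|_\Sigma^2+\sum_ev_ey_e^2$. Apply Gram–Schmidt to the standard basis in its given order, obtaining $y^{(1)},\dots,y^{(q)}$. Put $T_f=\sum_ey_e^{(f)}S_e$ and $T(u)=\sum_fu_fT_f$. For real $u$ supported on $\{1,\dots,f\}$,
$$\|T(u)\|_\Sigma\le|u|,\qquad\|T(u)\|\le|u|\Big(\sum_{e\le f}v_e^{-1}\Big)^{1/2}\le|u|\sqrt{2/v_f}.\tag{12}$$

The measurement will depend only on the $S_e$ and the nominal states. For the analysis, fix $e$ and an admissible $\omega$ with $k\le v_e$. Write $S_e=T(a)$, where $a$ is supported on $\{1,\dots,e\}$ and $|a|^2\le2v_e$. Put $\theta_f=\|T_f\|/\sqrt b$. By (3), (12) and $bv_q\ge q^4$,
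$$\|T_f\|_\omega\le2\quad(f\le e),\qquad\theta:=\sum_f\theta_f\le5/q^2.\tag{13}$$

Define the real antisymmetric matrix $\Omega^\omega_{fl}=\mathrm i\operatorname{tr}\omega[T_l,T_f]$. Let $\Omega=\Omega^{\Sigma/2}$, and let a subscript $<$ denote the strictly lower triangular part. By (12) and Cauchy–Schwarz, $\|\Omega\|\le1$. We also need
$$|a^\top(\Omega^\omega_<-\Omega_<)|\le C|a|.\tag{14}$$

To prove it, take a unit vector $u$ supported below $f$, and let $X=\mathrm i[T(u),T_f]$. By (12), $\|X\|\le4/v_f$ and $\|X\|_\Sigma\le2\sqrt{2/v_f}$. The operator $\omega-\Sigma/2$ differs from one of $\pm\Delta/2$ by at most $2k$ in trace norm. By (3), row $f$ of $\Omega^\omega_<-\Omega_<$ has Euclidean norm at most $2\sqrt{J/v_f}+8k/v_f$. The squares of these bounds have bounded sum over $f\le e$, because $v_e\ge\max\{k,J/1024\}$. This proves (14).

### D.2 The pointer measurement

Take a pointer in $L^2(\mathbb R^q)$, with momentum variable $p$ and commuting position operators $\hat x_f=\mathrm i\,\partial/\partial p_f$. Prepare it in the state
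$$\varphi(p)=e^{\mathrm ip^\top Bp/2}\varphi_0(p),\qquad\varphi_0(p)=\prod_f\cos(\pi p_f/2)\mathbf 1\{|p_f|\le1\},\qquad B=\tfrac12(\Omega_<+\Omega_<^\top).$$
The phase is chosen so that $\Omega_<-B=\Omega/2$. Under $|\varphi|^2$, the $p_f$ are independent, centered and bounded by one.

Let $U_f=\exp(-\mathrm ip_fT_f/\sqrt b)$ and $U_{<f}=U_{f-1}\cdots U_1$. Apply $U_q\cdots U_1$, controlled on $p$, to each of $b$ copies. Then measure the position vector $x$.

Differentiating the coupling shows that $a\cdot x$ has the law of the observable
$$a\cdot\hat x+b^{-1/2}\sum_{r=1}^bA_e(p)^{(r)},\qquad A_e(p)=\sum_{f\le e}a_fU_{<f}^*T_fU_{<f},\tag{15}$$
in the initial state $|\varphi\rangle\langle\varphi|\otimes\omega^{\otimes b}$. The positions have mean zero in $\varphi$. So for every state $\omega$, the statistic $a\cdot x/\sqrt b$ has mean $\operatorname{tr}\omega\bar A_e$, where $\bar A_e=\mathbb E_pA_e(p)$.

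### D.3 Variance and bias

Fix $f\le e$ and $p\in[-1,1]^q$. Write $U=U_{<f}$ and $H=b^{-1/2}\sum_{l<f}p_lT_l$. We have the telescoping sum
$$U-I=\sum_{l<f}U_{f-1}\cdots U_{l+1}(U_l-I).$$
Combine it with (13) and the inequalities $|e^{-\mathrm it}-1|\le|t|$ and $|e^{-\mathrm it}-1+\mathrm it|\le t^2/2$. This gives
$$\|U-I\|\le\theta,\qquad\|U-I\|_\omega\le\frac{2q}{\sqrt b},\qquad\|U-I+\mathrm iH\|_\omega\le\frac{2q\theta}{\sqrt b}.$$

From $U^*T_fU-T_f=U^*T_f(U-I)+(U^*-I)T_f$, we obtain $\|U^*T_fU-T_f\|_\omega\le2q\theta_f+2\theta$. Next,
$$\operatorname{tr}\omega(U^*T_fU-T_f)=2\operatorname{Re}\operatorname{tr}\omega T_f(U-I)+\operatorname{tr}\omega(U-I)^*T_f(U-I).$$
Replace $U-I$ by $-\mathrm iH$ in the first term, and bound the error and the second term by Cauchy–Schwarz:
$$\big|\sqrt b\operatorname{tr}\omega(U^*T_fU-T_f)-(\Omega^\omega_<p)_f\big|\le8q\theta+4q^2\theta_f .$$
Summing with coefficients $|a_f|\le|a|$ and using (13) yields
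$$\|A_e(p)-S_e\|_\omega\le\frac{20|a|}q,\qquad\big|\sqrt b\operatorname{tr}\omega(A_e(p)-S_e)-a^\top\Omega^\omega_<p\big|\le60|a|.\tag{16}$$

Subtract $\sqrt b\operatorname{tr}\omega S_e$ from the observable (15) and split the result into three parts.

1. The part $a\cdot(\hat x+Bp)$ has root mean square $\|a\cdot\nabla\varphi_0\|_{L^2}=\pi|a|/2$.
2. The part $b^{-1/2}\sum_r\big(A_e(p)-\operatorname{tr}\omega A_e(p)\big)^{(r)}$ is, for each $p$, a normalized sum of independent centered terms. Its root mean square is at most $\sup_p\|A_e(p)\|_\omega\le C\sqrt{v_e}$, by (3) and (16).
3. The part $\sqrt b\operatorname{tr}\omega(A_e(p)-S_e)-a^\top Bp$ is within $60|a|$ of $a^\top(\Omega/2+\Omega^\omega_<-\Omega_<)p$. Its root mean square is at most $C|a|$, by (14) and the independence of the $p_f$.

The triangle inequality gives $\operatorname{Var}_\omega(a\cdot x/\sqrt b)\le Cv_e/b$.

The other $b$ copies remove the bias exactly. On each, choose $f\in[q]$ uniformly and measure the observable $S_f-\bar A_f$. Record $q$ times the result if $f=e$, and zero otherwise. This variable has mean $\operatorname{tr}\omega(S_e-\bar A_e)$. By (16), its second moment is $q\|S_e-\bar A_e\|_\omega^2\le400|a|^2$. Let $Y_e$ be the sum of $a\cdot x/\sqrt b$ and the average of these $b$ variables. This proves Lemma 7. ∎

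### D.4 The upper bounds in Theorem 6

For each sign $s$ and each $j\le N_J$, let $S_{s,j}$ maximize $s\operatorname{tr}\Delta X$ over effects with $\operatorname{tr}\Sigma X^2\le w_j$. Given a level and its witness, choose $j$ with $v\le w_j\le2v$. Then $s\operatorname{tr}\Delta S_{s,j}\ge s\operatorname{tr}\Delta S$ and $k\le w_j$.

Fix a half-block size $b'$, and group the effects of each sign as follows.

- An index with $b'w_j<1$ forms a group by itself. Its effect is measured as an observable on every copy of the block.
- The other indices are grouped consecutively, starting from the smallest size. If the smallest ungrouped size has $b'w_j=x$, the next group takes $\lfloor x^{1/4}\rfloor$ indices, or all that remain. This group is measured by Lemma 7.

In the second case $x$ starts at one or more, evolves by $x\mapsto x\,2^{\lfloor x^{1/4}\rfloor}$, and is at most $4b'$ while indices remain. This takes $O(1+\log^*b')$ steps. The total number of groups is therefore
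$$G=O\Big(1+\max\Big\{0,\log\frac1{b'J}\Big\}+\log^*b'\Big).$$

On each block of $2b'$ copies, measure a uniformly random group and report its label. Lemma 8 applies with $X=S_{s,j}$, $\pi=1/G$ and $\alpha=C/b'$. Together with (1), it gives
$$n_\varepsilon^M\le CG\,(n_\varepsilon+b').\tag{17}$$

For $b=1$ the claimed bound is Theorem 1. For $b\ge2$, take $b'=\min\{\lfloor b/2\rfloor,\lceil1/J\rceil\}$. Then $b'\le3/J\le12n_\varepsilon$. Also, either $b'\ge b/3$ or $b'J\ge1$, so $G=O(\log(2/(bJ_0))+\log^*b)$. Inequality (17) gives the first assertion.

For the second, take $b'=\lceil1024N_J^4/J\rceil$. Then $b'w_{N_J}\ge N_J^4$, so each sign forms a single group, and (17) holds with $G=2$. ∎
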